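\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\vt{\vartheta}
\def\hvt{\hat\vartheta}
\def\ve{\varepsilon}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An exact uniform minimax bound for misspecified\\ semi-Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a semi-Markov process is recorded up to time $n$, and a possibly wrong $d$-parameter model is fitted to its embedded chain. For a fixed process, the efficiency bound for the Kullback--Leibler parameter is a normal law. We show that this bound cannot be attained uniformly, even if the mean inter-arrival time is bounded and geometric ergodicity and the regularity conditions hold with common, sufficiently large, constants. Over such a class, the asymptotic minimax probability that the standardized error exceeds $c$ in norm is $1-(1+2/c^2)^{-d/2}$, the tail of Student's law with two degrees of freedom. The maximum likelihood estimator attains it. This holds for all radii if $d\le 2$, and for all coverage probabilities of at least $1/e$ in every dimension. It extends to models for the inter-arrival times if the bound on the mean grows with $n$ and the log-likelihood grows slowly enough in the inter-arrival time. The proof rests on a sharp Markov-type inequality for compound Poisson processes at random times, which has the compound Poisson case of Samuels' inequality as a limit.

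\medskip\noindent
\emph{AMS classification.} Primary: 62M09, 62C20; secondary: 60E15, 62F12.
\end{abstract}

\section{Introduction}

For independent data, Huber \cite{Hu67} finds the limit law of the maximum likelihood estimator under a wrong model. Its target is then the maximizer of the Kullback--Leibler (\emph{KL}) information. For Markov chains, Greenwood and Wefelmeyer \cite{GW97} show that no regular estimator of this target does better. M\"uller, Schick and Wefelmeyer \cite{MSW} derive the semi-Markov analogue heuristically, assuming a geometrically ergodic embedded chain and a finite mean inter-arrival time $m$. Their bound for observation time $n$ is a normal law with covariance matrix of the form $m\Sigma/n$. It concerns one process and its local perturbations.

For classes of regenerative processes with mean cycle length $m$, Banerjee and Alquier \cite{BA26} show under a tail assumption that the minimax error for a long-run average has the order $(m/n)^{1/2}$. Here we determine the exact minimax risk for the KL parameter when the assumptions of \cite{MSW} hold uniformly. It is given by a Student law. That such laws appear when the sample size is geometric or negative binomial is known; see Bening and Korolev \cite{BK05}. Our main point is that no inter-arrival mechanism with the given mean is worse than a geometric sample size, however it depends on the chain.

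This leads to an extremal problem of the kind posed by Samuels \cite{Sa66} and Feige \cite{Fe06}. Fu, Han, Wang, Yan, Zhang and Zhou \cite{Fu26} and Nie and Wei \cite{NW26} obtain Feige's conjectured constant $1/e$ from a theorem of Vlassis and Thomas \cite{VT26}, and Ling \cite{Li26} proves Samuels' conjecture. These results treat a fixed number of summands. We need a random number, and prove the sharp inequality in Section 2.

Let $X_0,X_1,\dots$ be the embedded chain, assumed stationary, with transition distribution $Q(x,dy)$. Let $R(x,y,du)$ be the conditional law of the inter-arrival time $U_j>0$ given $(X_{j-1},X_j)=(x,y)$, and put $S=Q\otimes R$. Write $P$ for the law of the process, and $P_1$, $P_2$, $P_3$ for the laws of $X_{j-1}$, $(X_{j-1},X_j)$ and $Y_j=(X_{j-1},X_j,U_j)$. With $T_j=U_1+\dots+U_j$ and $N=\max\{j:T_j\le n\}$, the data are $X_0,Y_1,\dots,Y_N$.

As in \cite{MSW}, \emph{Model Q} specifies densities $q_\vt$ for $Q$, \emph{Model R} specifies densities $r_\vt$ for $R$, and \emph{Model S} specifies both. Accordingly let $\ell_\vt(x,y,u)$ be $\log q_\vt$, $\log r_\vt$ or their sum. The parameter ranges over a compact convex set $\Theta\subset\R^d$. We assume that $\ell_\vt$ has gradient $\psi_\vt$ and Hessian $\dot\psi_\vt$ with
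\[
|\ell_\vt|+|\psi_\vt|+|\dot\psi_\vt|\le H,\qquad
|\dot\psi_\vt-\dot\psi_{\vt'}|\le H\,|\vt-\vt'|
\]
for a fixed function $H(x,y,u)\ge1$, which in Model Q does not depend on $u$. The \emph{maximum likelihood estimator} $\hvt$ is a measurable maximizer of $\sum_{j=1}^N\ell_\vt(Y_j)$.

Let $\cP(C)$ be the class of laws $P$ with $m(P)=EU_1<\infty$ and the following properties.
\begin{itemize}
\item[(i)] $\|Q^jv\|_2\le Ce^{-j/C}\|v\|_2$ for all $j\ge 0$ and all $v\in L_2(P_1)$ with $P_1[v]=0$.
\item[(ii)] $P_3[H^3]\le C$.
\item[(iii)] There is a point $K=K(P)\in\Theta$, at distance at least $1/C$ from the boundary, with $P_3[\ell_K-\ell_\vt]\ge|\vt-K|^2/C$ for all $\vt\in\Theta$.
\item[(iv)] The matrix $\Sigma=\Sigma(P)$ defined next has no eigenvalue below $1/C$.
\end{itemize}
We call $K$ the \emph{KL functional}. The function $f=-(P_3[\dot\psi_K])^{-1}\psi_K$ has mean zero. Gordin's \cite{Go69} martingale approximation is
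\begin{equation}\label{mart}
e(x,y,u)=f(x,y,u)+g(y)-g(x),\qquad g=\sum_{i=0}^\infty Q^iSf .
\end{equation}
We have $Se=0$, and we set $\Sigma=P_3[ee^\top]$. This is also the sum of the autocovariance matrices of $f(Y_j)$. The bound of \cite{MSW} for $n^{1/2}(\hvt-K)$ is $N(0,m\Sigma)$.

Let $m_n>0$ be such that $k=k_n=n/m_n\to\infty$; a constant $m_n=m$ is the basic case. Put $\cP_n(C)=\{P\in\cP(C):m(P)\le m_n\}$. The \emph{maximal risk} of an estimator $\tilde\vt$ is
\[
\rho_n(\tilde\vt,c)=\sup_{P\in\cP_n(C)}
P\Big(k^{1/2}\big|\Sigma(P)^{-1/2}(\tilde\vt-K(P))\big|>c\Big),\qquad c>0.
\]
Let $Z$ be standard normal in $\R^d$ and $\eta$ an independent standard exponential variable. Then $Z/\eta^{1/2}$ has the $d$-variate Student law with two degrees of freedom, with tail
\[
\rho(c)=\Pr(|Z|^2>c^2\eta)=1-E\exp(-|Z|^2/c^2)=1-(1+2/c^2)^{-d/2}.
\]

\begin{theorem}\label{main}
{\rm(a)} In each of the three models, for every $C$ and every $c>0$ with $c^2\ge2\lfloor(d-1)/2\rfloor$,
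\[
\limsup_{n\to\infty}\rho_n(\hvt,c)\le\rho(c).
\]
{\rm(b)} Suppose that $\cP(C_0)$ contains a law $P$. In Models R and S suppose also that
\begin{equation}\label{growth}
m_n\to\infty\qquad\text{and}\qquad P_2[H^3(\cdot,\cdot,n+1)]=o(n/m_n).
\end{equation}
There is a $C_1$, depending only on $C_0$, such that for all $C\ge C_1$ and all $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\vt}\rho_n(\tilde\vt,c)\ge\rho(c).
\]
\end{theorem}

Where both parts apply, $\rho(c)$ is the asymptotic minimax risk and $\hvt$ attains it. The restriction on $c$ is void for $d\le2$. For any $d$ it holds whenever the coverage $1-\rho(c)$ is at least $1/e$, because then $c^2\ge2/(e^{2/d}-1)\ge d-1$. For one parameter and coverage $0.95$, the normal quantile $1.96$ must be replaced by $4.30$.

Section 2 contains the inequality for random times. Part (a) is proved in Section 3. In Section 4 we bound a Bayes risk, and in Section 5 we deduce part (b) for the three models. Section 6 collects consequences and limitations.

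\section{A Markov inequality at random times}

In this section all variables called $\eta$, with or without indices and primes, are independent and standard exponential. Random times are independent of the processes they are inserted into. The letters $f$ and $g$ denote densities. A \emph{horizon} is a variable
\[
\Gamma=\mu_1\eta_1+\dots+\mu_a\eta_a,\qquad 0<\mu_1\le\dots\le\mu_a .
\]

\begin{theorem}\label{ineq}
Let $A(t)$, $t\ge0$, be a compound Poisson process with positive jumps and $EA(1)\le1$. If $\mu_2+\dots+\mu_a\le1$, then
\[
\Pr(A(\Gamma)<1)\ge Ee^{-\Gamma}=\prod_{l=1}^a\frac1{1+\mu_l}.
\]
Equality holds for the standard Poisson process.
\end{theorem}

Taking $\mu_l=t/a$ and $a\to\infty$ gives $\Pr(A(t)<1)\ge e^{-t}$ for $t\le1$. This is the compound Poisson case of Samuels' inequality \cite{Li26}, with Feige's constant at $t=1$. Theorem \ref{ineq} cannot be recovered from it by conditioning on $\Gamma$, since for fixed $t>1$ the infimum of $\Pr(A(t)<1)$ is zero.

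We first write the law of $A(\Gamma)$ as a mixture of laws of pure birth processes, and then optimize over these. The idea of replacing a product law by a mixture of laws carried by chains is due to Vlassis and Thomas \cite{VT26}, and a two-step plan of this kind is used in \cite{Fu26,NW26}.

For a list $\mathbf z=(z_1,\dots,z_p)$ of nonzero reals, let $f_{\mathbf z}$ be the density of $\sum z_i\eta_i$, and let $f_{\mathbf z,z}$ belong to the list with $z$ appended. These densities are log-concave. They are absolutely continuous if $p\ge2$, continuously differentiable if $p\ge3$, and positive on $\R$ if both signs occur. Fourier transformation shows that, almost everywhere,
\begin{equation}\label{id}
f_{\mathbf z}=f_{\mathbf z,z}+zf'_{\mathbf z,z},\qquad
tf_{\mathbf z}(t)=\sum_{i=1}^p z_if_{\mathbf z,z_i}(t).
\end{equation}
Integrating the first identity gives, for $z>0$,
\begin{equation}\label{occ}
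\Pr\Big(\sum z_i\eta_i\le0<\sum z_i\eta_i+z\eta\Big)=zf_{\mathbf z,z}(0).
\end{equation}

Let $x=(x_1,x_2,\dots)$ be positive numbers with infinite sum. The \emph{birth process} $A_x$ starts at $0$, and its $i$-th jump has size $x_i$ and follows a holding time $x_i\eta_i'$. Call a law \emph{$\Gamma$-representable} if it is a mixture, over $x$, of the laws of $A_x(\Gamma)$.

\begin{lemma}\label{one}
If $EA(1)=1$ and $\mu>0$, the law of $A(\mu\eta)$ is $\mu\eta$-representable.
\end{lemma}

\begin{proof}
Let $\lambda$ be the jump rate and $F$ the jump law, so that $\lambda\int yF(dy)=1$. Then
\[
\tilde F(dy)=\frac{\lambda\mu}{1+\lambda\mu}\Big(1+\frac y\mu\Big)F(dy)
\]
is a probability measure. Draw the $x_i$ independently from $\tilde F$. The probability that $A_x$ has at least $j$ jumps before $\mu\eta$, the first $j$ of them in $dy_1,\dots,dy_j$, is
\[
\prod_{i=1}^j\frac{\tilde F(dy_i)}{1+y_i/\mu}=\prod_{i=1}^j\frac{\lambda\mu}{1+\lambda\mu}F(dy_i).
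\]
The right side is the same probability for $A$. These probabilities determine the law of the finite sequence of jumps.
\end{proof}

\begin{lemma}\label{two}
Let $\Gamma_1,\Gamma_2$ be horizons and $A_x,A_y$ birth processes, all independent. The law of $A_x(\Gamma_1)+A_y(\Gamma_2)$ is $(\Gamma_1+\Gamma_2)$-representable, with a mixing law that is measurable in $(x,y)$.
\end{lemma}

\begin{proof}
For $i,j\ge0$ let $f_i$ be the density of $\sum_{l\le i}x_l\eta'_l-\Gamma_1$, and $g_j$ that of $\sum_{l\le j}y_l\eta''_l-\Gamma_2$. By \eqref{occ}, the two processes have made exactly $i$ and $j$ jumps at their horizons with probability
\begin{equation}\label{prod}
x_{i+1}y_{j+1}f_{i+1}(0)g_{j+1}(0).
\end{equation}
For $(i,j)\ne(0,0)$ put
\[
b_{ij}=\int_{-\infty}^\infty f_i(t)g_j(-t)\,dt,\qquad
b^+_{ij}=\int_0^\infty f_i(t)g_j(-t)\,dt,\qquad
\Lambda_{ij}=b^+_{ij}/b_{ij}.
\]
Then $\Lambda_{0j}=0$ and $\Lambda_{i0}=1$. By \eqref{id} and log-concavity, $f_i/f_{i+1}=1+x_{i+1}f'_{i+1}/f_{i+1}$ is a nonincreasing function, and so is $g_j/g_{j+1}$. Hence $\Lambda_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$.

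Let $V$ be uniform on $(0,1)$, and place $y_j$ before $x_i$ exactly if $V<\Lambda_{ij}$. By the monotonicity of $\Lambda$, this defines an increasing lattice path from $(0,0)$. Let $z$ be the sequence of $x_i$'s and $y_j$'s met along it. The path uses the edge from $(i,j)$ to $(i+1,j)$ with probability $\Lambda_{i+1,j}-\Lambda_{i+1,j+1}$, and the edge from $(i,j)$ to $(i,j+1)$ with probability $\Lambda_{i+1,j+1}-\Lambda_{i,j+1}$.

Fix $(i,j)$ and abbreviate $\alpha=x_{i+1}$, $\beta=y_{j+1}$, $f=f_{i+1}$, $g=g_{j+1}$. By \eqref{occ}, the probability that $A_z$ is at the vertex $(i,j)$ at time $\Gamma_1+\Gamma_2$ is
\begin{align}
&(\Lambda_{i+1,j}-\Lambda_{i+1,j+1})\,\alpha b_{i+1,j}
+(\Lambda_{i+1,j+1}-\Lambda_{i,j+1})\,\beta b_{i,j+1}\nonumber\\
&\qquad=\big(\alpha b^+_{i+1,j}-\beta b^+_{i,j+1}\big)
-\Lambda_{i+1,j+1}\big(\alpha b_{i+1,j}-\beta b_{i,j+1}\big).\label{vertex}
\end{align}
Since $f_i=f+\alpha f'$ and $g_j=g+\beta g'$,
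\[
\alpha f(t)g_j(-t)-\beta f_i(t)g(-t)
=(\alpha-\beta)f(t)g(-t)-\alpha\beta\frac d{dt}\big(f(t)g(-t)\big).
\]
Integrate over $(0,\infty)$ and over $\R$. The two brackets on the right of \eqref{vertex} become
\[
(\alpha-\beta)b^+_{i+1,j+1}+\alpha\beta f(0)g(0)
\qquad\text{and}\qquad(\alpha-\beta)b_{i+1,j+1}.
\]
So \eqref{vertex} equals $\alpha\beta f(0)g(0)$, which is \eqref{prod}.
\end{proof}

The next proof shifts weight between two coefficients, a method used for gamma sums by Bock, Diaconis, Huffer and Perlman \cite{BDHP} and by Sz\'ekely and Bakirov \cite{SB03}.

\begin{lemma}\label{three}
Let $x_1,\dots,x_r>0$ with $\sum x_i\ge1$, and let $\mu_2+\dots+\mu_a\le1$. Then
\[
\Pr\Big(\sum x_i\eta'_i\le\Gamma\Big)\le\Pr(\eta\le\Gamma)=1-Ee^{-\Gamma}.
\]
\end{lemma}

\begin{proof}
By monotonicity and continuity we may assume $\sum x_i=1$ and $\mu_2+\dots+\mu_a<1$. Let $r\ge2$, let $x_1$ be the largest $x_i$, and put $\mathbf z=(x_1,\dots,x_r,-\mu_1,\dots,-\mu_a)$. The derivative of the left side with respect to $x_i$ is $-f_{\mathbf z,x_i}(0)$. By \eqref{id}, moving weight from $x_2$ to $x_1$ changes it at the rate
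\[
f_{\mathbf z,x_2}(0)-f_{\mathbf z,x_1}(0)=(x_1-x_2)f'_{\mathbf z,x_1,x_2}(0).
\]
We show that $f'_{\mathbf z,x_1,x_2}(0)>0$. All weight can then be moved to $x_1$, one coordinate after another, without decreasing the probability.

Appending a larger entry increases the logarithmic derivative. Indeed, for $z<z'$,
\[
\frac{f_{\mathbf z,z'}}{f_{\mathbf z,z}}=\frac{1+zs}{1+z's},\qquad s=(\log f_{\mathbf z,z,z'})',
\]
and this ratio is nondecreasing because $s$ is nonincreasing. Here appending $0$ means appending nothing, and the same argument applies to the list $(\mathbf z,x_1)$.

Suppose now that $f'_{\mathbf z,x_1,x_2}(0)\le0$. It follows that $f'_{\mathbf z,z}(0)\le0$ for all $z\le x_1$. Let $\mathbf w$ be the list $\mathbf z$ without the entry $-\mu_1$. By the first identity in \eqref{id}, every entry $z$ of $\mathbf w$ satisfies
\[
zf_{\mathbf w,z}(0)-zf_{\mathbf z}(0)=-z(z+\mu_1)f'_{\mathbf z,z}(0)\ge0,
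\]
since $z>0$ or $z\le-\mu_1$. Sum over these entries and use the second identity in \eqref{id} at $t=0$. This gives $0\ge(1-\mu_2-\dots-\mu_a)f_{\mathbf z}(0)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ineq}]
After increasing the jump rate we may assume $EA(1)=1$. Then $A(\Gamma)$ is a sum of independent variables distributed as $A(\mu_l\eta_l)$. By Lemmas \ref{one} and \ref{two} and induction, its law is $\Gamma$-representable. For given $x$, let $r$ be the first index with $x_1+\dots+x_r\ge1$. Then $A_x(\Gamma)\ge1$ means $\sum_{i\le r}x_i\eta_i'\le\Gamma$, and Lemma \ref{three} applies.
\end{proof}

We will use the theorem in the following form. For $A$ as above and $c^2\ge2\lfloor(d-1)/2\rfloor$,
\begin{equation}\label{chi}
\Pr\big(A(|Z|^2/c^2)\ge1\big)\le\rho(c).
\end{equation}
For even $d$, the variable $|Z|^2/c^2$ is a horizon with $d/2$ coefficients $2/c^2$. For odd $d$, write the last squared coordinate as $2\eta\cos^2\omega$, with $\omega$ an independent uniform angle. Given $\omega$, we have a horizon with $(d-1)/2$ coefficients $2/c^2$ and one smaller coefficient. In both cases the coefficients other than the smallest add up to $2\lfloor(d-1)/2\rfloor/c^2\le1$.

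\section{The maximum likelihood estimator}

We prove Theorem \ref{main}(a). Take any sequence of laws $P=P^{(n)}\in\cP_n(C)$, and suppress the index $n$ on $P$, $K$, $\Sigma$, $f$, $g$ and $e$. It suffices to bound the error probability along a subsequence of any given subsequence.

\medskip\noindent\emph{Stochastic expansion.}
The decomposition \eqref{mart} applies to every centered $v\in L_2(P_3)$, and by (i) both parts have norm at most a constant times $\|v\|_2$. Use Doob's inequality on dyadic blocks for the martingale part, and sum over $j$ for the remainder. We obtain, with $C'$ depending only on $C$,
\begin{equation}\label{max}
E\sup_{j\ge l}\Big|\frac1j\sum_{i=1}^jv(Y_i)-P_3[v]\Big|^2\le\frac{C'}{l}P_3[|v|^2],\qquad v\in L_2(P_3).
\end{equation}
Put $\nu_n=N/k$. Markov's inequality gives
\begin{equation}\label{small}
P(\nu_n<s)\le P(T_{\lceil sk\rceil}>n)\le\lceil sk\rceil/k,\qquad s>0.
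\end{equation}
So $N\to\infty$ in probability. Apply \eqref{max} to $H$ and to $\ell_\vt$ on a finite net in $\Theta$. This shows that $N^{-1}\sum_{j\le N}\ell_\vt(Y_j)-P_3[\ell_\vt]=o_p(1)$ uniformly in $\vt$. By (iii), $\hvt-K=o_p(1)$, and $\hvt$ solves the likelihood equation with probability tending to one. A Taylor expansion and \eqref{max} for $\dot\psi_K$ give
\begin{equation}\label{exp}
k^{1/2}\Sigma^{-1/2}(\hvt-K)=(I+o_p(1))\frac{B_n(\nu_n)}{\nu_n},\qquad
B_n(s)=k^{-1/2}\Sigma^{-1/2}\sum_{j\le sk}f(Y_j).
\end{equation}

By interpolation between $L_2$ and $L_\infty$, (i) holds in $L_3$ with other constants. So $g$ and $e$ have bounded third moments. Hence $\max_{j\le Mk}|g(X_j)|=o_p(k^{1/2})$ for fixed $M$, and the martingale differences $e(Y_j)$ satisfy Lyapunov's condition. The law of large numbers for $ee^\top$ follows from \eqref{max} by truncation. The martingale invariance principle now gives $B_n\Rightarrow B$, a standard Brownian motion in $\R^d$.

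Pass to a subsequence with $(B_n,\nu_n)\Rightarrow(B,\nu)$, where $\nu$ takes values in $[0,\infty]$. By \eqref{small}, $\nu>0$ a.s. By \eqref{max}, $E\sup_{s\ge M}|B_n(s)/s|^2=O(1/M)$ uniformly in large $n$. Therefore
\begin{equation}\label{lim}
k^{1/2}\Sigma^{-1/2}(\hvt-K)\Rightarrow B(\nu)/\nu,
\end{equation}
with the limit read as $0$ on $\{\nu=\infty\}$. We must show that $\nu$ is independent of $B$, and bound its law. A limit theorem for $T_j/n$ would not suffice, because the limit may stay at the level $1$ for a positive time. We use monotonicity instead.

\begin{lemma}\label{dec}
Fix $q$, and consider $q$ intervals of indices separated by at least $l_n\to\infty$ indices. Let $\tau_i$ be the sum of the $U_j$ over the $i$-th interval, and $G_i$ a complex function of the $Y_j$ in that interval with $|G_i|\le1$. Let $\Psi:\R^q\to[0,1]$ be measurable, nondecreasing in some of its arguments and nonincreasing in the others. The intervals and functions may depend on $n$. If $E^*$ is the expectation when the intervals are made independent, with unchanged marginal laws, then
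\[
(E-E^*)\big[\Psi(\tau_1,\dots,\tau_q)\,G_1\cdots G_q\big]\to0 .
\]
\end{lemma}

\begin{proof}
For a product of bounded functions of the separate intervals, $E-E^*$ is $O(e^{-l_n/C})$ by (i) and the Markov property. With independent randomization at atoms, write $\tau_i=F_i^{-1}(V_i)$, where $F_i$ is the distribution function of $\tau_i$ and $V_i$ is uniform on $(0,1)$. Then $\Psi$ becomes a monotone function on the unit cube.

Cut the cube into $L^q$ equal open cells, and let $\Psi^+$ and $\Psi^-$ be the cellwise supremum and infimum. The oscillations along a diagonal of cells add up to at most $1$, and there are at most $qL^{q-1}$ diagonals. So $E^*(\Psi^+-\Psi^-)\le q/L$. The functions $\Psi^\pm$ are sums of $L^q$ products. Hence the assertion holds for them, and $E(\Psi^+-\Psi^-)\le q/L+o(1)$. The limit superior of the difference in question is thus at most $2q/L$ in modulus.
\end{proof}

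\noindent\emph{Blocks.}
Fix integers $M$ and $J$, and a nonincreasing Lipschitz function $\phi:[0,\infty]\to[0,1]$ that vanishes on $[M,\infty]$. Constants in $O$-terms below do not depend on $J$ or $n$. Cut the indices into consecutive blocks of length $b=\lfloor k/J\rfloor$. Call the first $l=\lfloor k^{1/2}\rfloor$ indices of a block its \emph{gap}, and the others its \emph{core}. Let $\gamma_i$ and $\tau_i$ be the sums of the $U_j$ over the $i$-th gap and core, and let $\xi_i$ be the increment of $B_n$ over the $i$-th core.

For fixed $i$ and $i'$ we have $\gamma_i/\tau_{i'}=o_p(1)$. To see this, choose $L$ intervals of length $l$ in core $i'$, separated by $l$ indices from each other and from the ends of the core. Their sums $\gamma^{(1)},\dots,\gamma^{(L)}$ have the law of $\gamma_i$. Under independence, $\gamma_i/(\gamma_i+\sum_j\gamma^{(j)})$ has mean $1/(L+1)$. So by Lemma \ref{dec},
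\[
P(\gamma_i>\ve\tau_{i'})\le P\Big(\gamma_i>\ve\sum_{j=1}^L\gamma^{(j)}\Big)\le\frac{1+\ve}{\ve(L+1)}+o(1),
\]
and $L$ is arbitrary.

Let $\kappa=\min\{i:\tau_1+\dots+\tau_i>n\}$. With the gaps included, the corresponding index is $\kappa_0=\lfloor N/b\rfloor+1\le\kappa$. With probability tending to one, $\gamma_1+\dots+\gamma_{MJ}<\min_{i\le MJ+1}\tau_i$. On this event, $\kappa_0\le MJ$ implies $\kappa\le\kappa_0+1$. Hence
\begin{equation}\label{block}
E|\phi(\nu_n)-\phi(\kappa/J)|=O(1/J)+o(1).
\end{equation}
Note that $\phi(\kappa/J)$ is a nondecreasing function of $\tau_1,\dots,\tau_{MJ}$. From now on, $P^*$ makes the pairs $(\tau_i,\xi_i)$, $i\ge1$, independent and identically distributed.

\medskip\noindent\emph{Independence of $\nu$ and $B$.}
Let $\theta$ be an $\R^d$-valued step function on $[0,M]$ with dyadic break points. For $J$ a large power of two, $\theta$ has a constant value $\theta_i$ on $((i-1)/J,i/J)$. Put
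\[
F=\phi(\kappa/J),\qquad G=\prod_{i\le MJ}\exp(\mathrm i\,\theta_i^\top\xi_i).
\]
Since $B$ is continuous, $G=\exp(\mathrm i\int\theta^\top dB_n)+o_p(1)$.

We bound the covariance under $P^*$ by resampling, as in Efron and Stein \cite{ES81}. Replace $(\tau_i,\xi_i)$ by an independent copy $(\tau_i',\xi_i')$, and write $\kappa'$, $F^{(i)}$, $G^{(i)}$ for the resulting variables. The $i$-th increment of the Doob martingale of $F$ is a conditional expectation of $F-F^{(i)}$, and likewise for $G$. By orthogonality and H\"older's inequality,
\begin{equation}\label{cov}
|\Cov^*(F,G)|\le\sum_{i\le MJ}\|F-F^{(i)}\|_{4/3}\,\|G-G^{(i)}\|_4 .
\end{equation}
As $\xi_i\Rightarrow N(0,I/J)$, the last norm is $O(J^{-1/2})+o(1)$.

If $\kappa'>\kappa+j$, then $\kappa\ge i$ and $\tau_{\kappa+1}+\dots+\tau_{\kappa+j}<\tau_i$. On $\{\kappa\ge i\}$ the variables after the stopping time $\kappa$ are independent copies of $\tau_i$. So this event has probability at most $1/(j+1)$. By symmetry, $P^*(|\kappa-\kappa'|>x)\le2/x$ for $x>0$, and therefore
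\[
E^*|F-F^{(i)}|^{4/3}=\int_0^1\tfrac43u^{1/3}P^*(|F-F^{(i)}|>u)\,du=O(1/J).
\]
Thus \eqref{cov} is $O(J\cdot J^{-3/4}J^{-1/2})+o(1)=O(J^{-1/4})+o(1)$. Apply Lemma \ref{dec} and \eqref{block}, and let first $n$ and then $J$ tend to infinity. It follows that $\phi(\nu)$ and $\exp(\mathrm i\int\theta^\top dB)$ are uncorrelated. Since $M$, $\phi$ and $\theta$ are arbitrary, $\nu$ and $B$ are independent.

\medskip\noindent\emph{The law of $\nu$.}
Put $\Phi(s)=\Pr(|Z|^2/c^2\ge s)$. By \eqref{lim} and independence, the limit superior of the error probability is at most $E\Phi(\nu)$. Take $\phi\le\Phi$ as above.

Let $A$ be the compound Poisson process with rate $J$ and independent jumps $\tau_i/n$. Then $EA(1)\le Jbm_n/n\le1$. Let $\zeta$ be the first time at which $A$ exceeds $1$. Given $\kappa$, it is a sum of $\kappa$ independent exponential variables with mean $1/J$. Since $\phi(\kappa/J)=0$ for $\kappa>MJ$, we have $E^*\phi(\kappa/J)\le E\phi(\zeta)+O(J^{-1/2})$. By \eqref{chi},
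\[
E\phi(\zeta)\le\Pr(\zeta\le|Z|^2/c^2)\le\Pr\big(A(|Z|^2/c^2)\ge1\big)\le\rho(c).
\]
With Lemma \ref{dec} and \eqref{block}, and $J\to\infty$, we obtain $E\phi(\nu)\le\rho(c)$. Finally, $\Phi$ is a uniform limit of such functions $\phi$. Hence $E\Phi(\nu)\le\rho(c)$, and Theorem \ref{main}(a) is proved.

\section{A geometric number of transitions}

We now prepare the lower bound. Fix $P\in\cP(C_0)$, and let $K$, $\Sigma$, $f$, $e$ belong to it. Fix $r$ with $C_0e^{-r/C_0}\le1/4$. As in Bickel and Kwon \cite{BK01}, we perturb the stationary law and not the transition distribution. This will keep the perturbations inside a class $\cP(C_1)$.

Write $\nabla v(x,y)=v(y)-v(x)$. Let $\cH$ consist of the bounded functions $h(x,y,u)$ with $P_3[h]=0$ and $P_3[h\nabla v]=0$ for all $v\in L_1(P_1)$.

\begin{lemma}\label{dense}
The functions $h-Sh$, $h\in\cH$, are dense in $\{w\in L_2(P_3):Sw=0\}$.
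\end{lemma}

\begin{proof}
By (i), $P(X_0\in F,X_r\notin F)\ge\frac12P_1(F)P_1(F^c)$ for measurable $F$. Integration over the level sets of $v\in L_1(P_1)$ gives
\[
\tfrac12\|v-P_1[v]\|_1\le E|v(X_r)-v(X_0)|\le r\|\nabla v\|_1 .
\]
So the functions $\nabla v$ form a closed subspace of $L_1(P_3)$. Its annihilator in $L_\infty(P_3)$ is spanned by $\cH$ and the constants. Suppose that $w\in L_2(P_3)$ has $Sw=0$ and is orthogonal to all $h-Sh$. Then it is orthogonal to this annihilator, so $w=\nabla v$ for some $v\in L_1(P_1)$ by the Hahn--Banach theorem. Now $Sw=0$ says that $Qv=v$. By (i) and truncation, $Q^jv\to P_1[v]$ in $L_1$. Hence $v$ is constant and $w=0$.
\end{proof}

Take $h\in\cH^d$ and put
\[
w=h-Sh,\qquad W=P_3[ww^\top],\qquad D=P_3[fh^\top]=P_3[ew^\top].
\]
The last equality follows from \eqref{mart} and $Se=0$. By Lemma \ref{dense} we can make $w$ as close to $e$ in $L_2(P_3)$ as we like. Then $W$ and $D$ are close to $\Sigma$, and we assume $W$ invertible.

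For small $t\in\R^d$, the probability measure $P_3^t=(1+t^\top h)P_3$ has equal $x$- and $y$-marginals. It defines a stationary law $P^t$, whose transition distribution has density $1+t^\top w/(1+t^\top Sh)$ with respect to $S$. We put $t=k^{-1/2}s$, and give $s$ the prior $N(0,\sigma^2W^{-1})$ conditioned on $|s|\le k^{1/4}$.

\begin{lemma}\label{bayes}
Let $L$ be independent of $s$ and of the process, with $\Pr(L\ge j)=(1-p_n)^j$ and $kp_n\to1$. For every statistic $V_n$ based on $L,X_0,Y_1,\dots,Y_L$ and every $c>0$,
\begin{equation}\label{bay}
\liminf_{n\to\infty}\Pr\big(|\Sigma^{-1/2}(V_n-Ds)|>c\big)
\ge\Pr\big(|\Sigma^{-1/2}DW^{-1/2}Z|^2>c^2(\eta+\sigma^{-2})\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $L=\lfloor-\eta/\log(1-p_n)\rfloor$ and condition on $\eta$. Then $L$ is deterministic and $L/k\to\eta$. Since $h$ is bounded, a Taylor expansion and the martingale central limit theorem show that, under $P$ and for fixed $s$, the log-likelihood ratio is
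\[
\lambda_n(s)+o_p(1),\qquad \lambda_n(s)=s^\top\Delta_n-\frac\eta2s^\top Ws,
\]
where $\Delta_n=k^{-1/2}\sum_{j\le L}w(Y_j)\Rightarrow N(0,\eta W)$.

Let $\pi_n$ be the joint density of $s$ and the data with respect to $N(0,\sigma^2W^{-1})\otimes P$. Put $\tilde\pi_n=e^{\lambda_n(s)}1\{|\Delta_n|\le M\}$. This function is bounded uniformly in $n$, so $\int(\tilde\pi_n-\pi_n)_+\to0$. Also $\int\tilde\pi_n\to1$ as first $n$ and then $M$ tend to infinity. Hence $\int|\tilde\pi_n-\pi_n|\to0$ in the same order of limits.

Under $\tilde\pi_n$, the conditional law of $s$ given the data is normal with covariance matrix $(\eta+\sigma^{-2})^{-1}W^{-1}$. By Anderson's inequality \cite{An55}, a normal law gives most mass to a ball of given radius when the ball is centered at the mean. This yields \eqref{bay} conditionally on $\eta$. Fatou's lemma removes the conditioning.
\end{proof}

\section{Models Q, R and S}

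To prove Theorem \ref{main}(b) we realize the experiment of Section 4 within $\cP_n(C_1)$. We keep the notation of that section.

\begin{lemma}\label{stab}
There is a $C_1$, depending only on $C_0$, with the following property. Let $P^{(n)}$ be stationary laws with finite mean inter-arrival times. Suppose that $P_2^{(n)}$ has a density with respect to $P_2$ that tends to $1$ uniformly, and that $\int H^3\,d|P_3^{(n)}-P_3|\to0$. Then $P^{(n)}\in\cP(C_1)$ for large $n$, and
\[
\Sigma(P^{(n)})\to\Sigma,\qquad K(P^{(n)})-K=(I+o(1))P_3^{(n)}[f].
\]
\end{lemma}

\begin{proof}
The transition operators converge to $Q$ in operator norm on $L_2(P_1)$, and $dP_1^{(n)}/dP_1\to1$ uniformly. So their $r$-th powers eventually have norm at most $1/e$ on the centered functions in $L_2(P_1^{(n)})$. Since they are contractions, (i) holds with constant $\max(3,r)$. Condition (ii) holds eventually with constant $2C_0$.

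The functions $\vt\mapsto P_3^{(n)}[\ell_\vt]$ converge uniformly to $\vt\mapsto P_3[\ell_\vt]$, together with two derivatives. Hence their maximizers converge to $K$. On a fixed ball around $K$ their Hessians are eventually at most $-I/C_0$. This gives (iii) with constant $2C_0$ on the ball, and uniform convergence gives it outside. Expanding the equation $P_3^{(n)}[\psi_{K(P^{(n)})}]=0$ about $K$ yields the last assertion.

Finally, let $f_n$ be the function $f$ of $P^{(n)}$. Then $|f_n-f|\le o(1)H$, the laws of $(Y_1,Y_j)$ converge in total variation, and the third moments of $H$ are bounded. So each autocovariance of $f_n(Y_j)$ converges. By (i) they decay geometrically, uniformly in $n$. Hence $\Sigma(P^{(n)})\to\Sigma$, which also gives (iv).
\end{proof}

For $|s|\le k^{1/4}$ and $t=k^{-1/2}s$ we define laws $P^{n,s}$ as follows.

\medskip\noindent\emph{Model Q.}
Conditions (i)--(iv), $K$ and $\Sigma$ involve only the embedded chain. So we may start from a $P$ with $U_j\equiv1$; then $h$ is a function of $(x,y)$. Let $P^{n,s}$ have the embedded chain of $P^t$. Let its inter-arrival times be independent of each other and of the chain, equal to $n+1$ with probability
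\[
p_n=m_n(1-1/n)/(n+1),
\]
and to $m_n/n$ otherwise. Their mean is at most $m_n$. Lemma \ref{stab} applies to $P^t$, which has the same $K$ and $\Sigma$ as $P^{n,s}$, and $P_3^t[f]=Dt$.

\medskip\noindent\emph{Models R and S.}
Generate the process from $P^t$, and replace each $U_j$ independently by $n+1$ with probability
\[
p_n=(m_n-2m(P))/(n+1).
\]
For large $n$ we have $m(P^t)\le2m(P)$, so the resulting law $P^{n,s}$ has mean inter-arrival time at most $m_n$. Moreover,
\[
P_3^{n,s}=(1-p_n)P_3^t+p_nP_2^t\otimes\delta_{n+1}.
\]
By \eqref{growth}, $kp_n\to1$ and Lemma \ref{stab} applies to $P^{n,s}$. By H\"older's inequality the second term contributes $o(k^{-2/3})$ to $P_3^{n,s}[f]$.

\medskip
In all three models, therefore, $kp_n\to1$, and for large $n$ all $P^{n,s}$ with $|s|\le k^{1/4}$ lie in $\cP_n(C_1)$. For fixed $s$,
\begin{equation}\label{loc}
k^{1/2}(K(P^{n,s})-K)\to Ds,\qquad\Sigma(P^{n,s})\to\Sigma.
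\end{equation}
Let $L$ be the number of transitions before the first inserted inter-arrival time $n+1$. This sojourn outlasts the observation period, so $N\le L$. The data are thus a function of the observations in Lemma \ref{bayes}.

Given estimators $\tilde\vt$, apply that lemma to $V_n=k^{1/2}(\tilde\vt-K)$. The maximal risk is at least the Bayes risk. By \eqref{loc} and dominated convergence in $s$, for $C\ge C_1$ and every $c'>c$,
\[
\liminf_{n\to\infty}\rho_n(\tilde\vt,c)\ge
\Pr\big(|\Sigma^{-1/2}DW^{-1/2}Z|^2>c'^2(\eta+\sigma^{-2})\big).
\]
The constant $C_1$ does not depend on $h$ or $\sigma$. Let $w\to e$, $\sigma\to\infty$ and $c'\downarrow c$. The right side tends to $\Pr(|Z|^2>c^2\eta)=\rho(c)$. This proves Theorem \ref{main}(b).

\section{Remarks}

We close with the size of the effect and the scope of the assumptions.

\textbf{1.} Coverage $1-\alpha\ge1/e$ requires $c^2=2/((1-\alpha)^{-2/d}-1)$. The ratio of this number to the corresponding $\chi^2_d$ quantile is the factor by which the observation time must exceed the one suggested by the normal bound. For $\alpha=0.05$ it is as follows.
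\[
\begin{array}{c|ccccc}
d&1&2&5&10&\to\infty\\ \hline
\text{factor}&4.8&6.3&8.7&10.6&19.5
\end{array}
\]

\textbf{2.} For squared error the loss is unbounded. The prior in Lemma \ref{bayes} does not depend on $c$, so we can integrate the Bayes bound over $c$. Since $E[1/(\eta+\sigma^{-2})]\to\infty$ as $\sigma\to\infty$, the assumptions of Theorem \ref{main}(b) imply
\[
\frac n{m_n}\,\inf_{\tilde\vt}\sup_{P\in\cP_n(C)}E|\tilde\vt-K(P)|^2\to\infty .
\]

\textbf{3.} Suppose the class is reduced so that the variables $U_1/m_n$ are uniformly integrable. Truncation and \eqref{max} then give $\nu\ge1$ in Section 3, and the limit superior of the maximal risk of $\hvt$ is at most $\Pr(|Z|>c)$. So this strengthening of the finite-mean assumption does make the normal bound of \cite{MSW} uniform.

\textbf{4.} Theorem \ref{main} is about the accuracy that can be promised before the data are collected. Afterwards $N$ is known. By \eqref{exp} and the independence of $\nu$ and $B$, the variable $N^{1/2}\Sigma^{-1/2}(\hvt-K)$ is asymptotically standard normal along every sequence in $\cP_n(C)$ for which $N/k$ is tight.

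\textbf{5.} For least squares in a first-order autoregression, a case of Model Q, one can take $H$ proportional to $1+x^2+y^2$. For log-normal inter-arrival times, a case of Model R, one can take $H$ proportional to $1+\log^2u$. Then \eqref{growth} holds if $m_n\to\infty$ and $m_n\log^6n=o(n)$. The exponential model is not covered by part (b). There $H$ grows linearly in $u$, so that (ii) bounds the third moment of $U_1$, and Remark 3 applies for constant $m_n$.

\textbf{6.} For $d\ge3$ some restriction on $c$ in Theorem \ref{main}(a) is necessary. In Model Q take $U_j\equiv m_n$, so that $N=\lfloor k\rfloor$. The argument of Sections 4 and 5, with $\eta$ replaced by $1$, gives the further lower bound $\Pr(|Z|>c)$. As $c\to0$, the ratio $\Pr(|Z|\le c)/(1-\rho(c))$ tends to $1/E\eta^{d/2}$, which is less than $1$ for $d\ge3$. If $c^2=\delta d$ with fixed $0<\delta<1$ and $d\to\infty$, then $\Pr(|Z|\le c)\to0$ while $1-\rho(c)\to e^{-1/\delta}$. So the threshold $2\lfloor(d-1)/2\rfloor$ is correct to first order in $d$. We have not determined the minimax risk below it, where the guaranteed coverage is less than $1/e$.

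\begin{thebibliography}{99}

\bibitem{An55} Anderson, T. W., 1955, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 170--176.

\bibitem{BA26} Banerjee, I. and Alquier, P., 2026, Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.

\bibitem{BK05} Bening, V. E. and Korolev, V. Yu., 2005, On an application of the Student distribution in the theory of probability and mathematical statistics. \emph{Theory Probab. Appl.}, 49, 377--391.

\bibitem{BK01} Bickel, P. J. and Kwon, J., 2001, Inference for semiparametric models: some questions and an answer (with discussion). \emph{Statist. Sinica}, 11, 863--960.

\bibitem{BDHP} Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D., 1987, Inequalities for linear combinations of gamma random variables. \emph{Canad. J. Statist.}, 15, 387--395.

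\bibitem{ES81} Efron, B. and Stein, C., 1981, The jackknife estimate of variance. \emph{Ann. Statist.}, 9, 586--596.

\bibitem{Fe06} Feige, U., 2006, On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.}, 35, 964--984.

\bibitem{Fu26} Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z., 2026, Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

\bibitem{Go69} Gordin, M. I., 1969, The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10, 1174--1176.

\bibitem{GW97} Greenwood, P. E. and Wefelmeyer, W., 1997, Maximum likelihood estimator and Kullback--Leibler information in misspecified Markov chain models. \emph{Theory Probab. Appl.}, 42, 103--111.

\bibitem{Hu67} Huber, P. J., 1967, The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, 1, 221--233.

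\bibitem{Li26} Ling, Z., 2026, On Samuels' conjecture. arXiv:2608.18392.

\bibitem{MSW} M\"uller, U. U., Schick, A. and Wefelmeyer, W., 2007, Optimality of estimators for misspecified semi-Markov models. arXiv:0712.3451.

\bibitem{NW26} Nie, Z. and Wei, J., 2026, On Feige's conjecture. arXiv:2607.24528.

\bibitem{Sa66} Samuels, S. M., 1966, On a Chebyshev-type inequality for sums of independent random variables. \emph{Ann. Math. Statist.}, 37, 248--259.

\bibitem{SB03} Sz\'ekely, G. J. and Bakirov, N. K., 2003, Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields}, 126, 184--202.

\bibitem{VT26} Vlassis, N. and Thomas, P. S., 2026, An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.

\end{thebibliography}

\end{document}
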